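# HOW OFTEN CAN THE LNLQ ERROR BOUNDS BE LOOSE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-norm solver LNLQ provides upper bounds on the errors in $x$ and $y$ that have been observed to be very tight. We determine how often they can be loose. Assume exact arithmetic, let $\sigma_{\rm est}$ underestimate the smallest nonzero singular value of $A$, and put $\kappa=\|A\|/\sigma_{\rm est}$. In a run that reduces the LSQR residual by the factor $e^{-\ell}$, the bound for $x$ exceeds $\gamma>1$ times the error in at most $3+(3\kappa^2\ell/(\gamma^2-1))^{1/3}$ iterations, although the run can last of order $\kappa\ell$ iterations. The exponent and the leading constant are sharp as $\kappa\to\infty$. The count for $y$ is at most $2+\kappa(\ell/(2\gamma-2))^{1/2}$, which is sharp as $\kappa\to\infty$ and then $\ell\to\infty$. For CRAIG, every guaranteed bound that uses only $\sigma_{\rm est}$ and the bidiagonalization, with a fixed delay, can be loose in order $\kappa\ell$ iterations. The proofs express the LNLQ errors and bounds through the LSQR residual and use a product inequality for the convergence of LSQR. They also give error estimates that need no $\sigma_{\rm est}$ and obey the same counts.

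**Key words.** Least-norm problem, LNLQ, SYMMLQ, CRAIG, LSQR, Gauss-Radau quadrature, effectivity.

**AMS subject classifications.** 15A06, 65F10, 65F35, 65F50

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$ and $0\ne b\in\mathrm{Range}(A)$. We are concerned with the minimum-norm solutions $x_\star$ and $y_\star$ of

$$Ax=b\qquad\text{and}\qquad AA^Ty=b, \tag{1}$$

which satisfy $x_\star=A^Ty_\star$. CRAIG (Craig, 1955) and LNLQ (Estrin, Orban, and Saunders, 2019c) approximate both vectors. They amount to CG and SYMMLQ on the second system in (1). Given a positive number $\sigma_{\rm est}$ below the smallest nonzero singular value of $A$, Gauss-Radau quadrature bounds the errors of both methods from above.

The two sets of bounds come from the same quadrature rule but behave differently. In the experiments of Estrin et al. (2019c), the CRAIG bounds eventually separate from the errors. The LNLQ bounds stay close, even though the LNLQ error in $x$ is not monotonic. We ask whether this is a property of the test problems or of the method: *at how many iterations can an LNLQ bound be loose?*

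**Motivation.** An upper bound makes a stopping rule safe. To know that the rule is also economical, we need a limit on the *effectivity*, the ratio of the bound to the error. For CG the effectivity is known to deteriorate, even in exact arithmetic and with a good $\sigma_{\rm est}$ (Meurant and Tichý, 2023). We know of no earlier analysis of the effectivity for LNLQ or for its relatives SYMMLQ and LSLQ (Estrin et al., 2019a,b).

Call a bound *loose* when its effectivity exceeds a given $\gamma>1$. Let $\kappa=\|A\|/\sigma_{\rm est}$, and consider the iterations needed to reduce the LSQR residual by the factor $e^{-\ell}$. We prove that the LNLQ bounds for $x$ and $y$ are loose in at most

$$3+\Big(\frac{3\kappa^2\ell}{\gamma^2-1}\Big)^{1/3}\qquad\text{and}\qquad 2+\kappa\Big(\frac{\ell}{2(\gamma-1)}\Big)^{1/2} \tag{2}$$

iterations, respectively. The first count is asymptotically attained as $\kappa\to\infty$, and the second as $\kappa\to\infty$ and then $\ell\to\infty$.

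For example, take $\kappa=10^6$, $e^{-\ell}=10^{-8}$, and $\gamma=2$. A run can last nine million iterations, and the CRAIG bound for $x$ can be loose in four million. The LNLQ bound for $x$ is loose in fewer than 27,000, whatever the problem.

We also obtain a limit that does not involve $\kappa$. Suppose the smallest Ritz value has fallen to $\chi\sigma_{\rm est}^2$. From then on the effectivity for $y$ is at most $1+\chi$, and the amounts by which the squared effectivity for $x$ exceeds 1 add up to at most $\chi$ over all later iterations.

Previous work addresses related questions.

- Hallman (2020) derives bounds for LSQR and CG that are the best possible given the available data. This compares a bound with the largest error consistent with the data, whereas we compare it with the actual error.
- Papež and Tichý (2023) estimate the CRAIG error from below, with a heuristically chosen delay.
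- Sleijpen, van der Vorst, and Modersitzki (2000) bound from above how far SYMMLQ can trail MINRES. The upper estimate in (14) is of that kind.
- It is classical that CG directions are multiples of MINRES residuals. The sum of the reciprocal Ritz values, which is central here, is a standard tool in the regularization theory of CG. See Hestenes and Stiefel (1952) and Hanke (1995).

Section 2 recalls the methods and their bounds. Sections 3 and 4 express the errors and bounds in closed form. Section 5 proves (2), and section 6 shows that it is sharp. Section 7 treats CRAIG, and section 8 concludes.

**Notation and assumptions.** Arithmetic is exact, and all methods start from zero. Norms are Euclidean unless marked otherwise, and $e_j$ is the $j$th coordinate vector. The nonzero singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_r$. A *problem* is a triple $(A,b,\sigma_{\rm est})$ with $b$ as above and $0<\sigma_{\rm est}<\sigma_r$. We write $M:=AA^T$, $\mu:=\sigma_{\rm est}^2$, and $\kappa:=\sigma_1/\sigma_{\rm est}$.

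## 2. Background.

### 2.1. The Golub-Kahan process.

Started from $b=\beta_1u_1$, the process of Golub and Kahan (1965) generates matrices $U_k=[u_1\ \cdots\ u_k]$ and $V_k=[v_1\ \cdots\ v_k]$ with orthonormal columns such that

$$A^TU_k=V_kL_k^T,\qquad AV_k=U_kL_k+\beta_{k+1}u_{k+1}e_k^T. \tag{3}$$

Here $L_k$ is lower bidiagonal, with positive diagonal $\alpha_1,\dots,\alpha_k$ and positive subdiagonal $\beta_2,\dots,\beta_k$. Because (1) is consistent, the process ends at some step $p$ with $\beta_{p+1}=0$ (Paige, 1974). Throughout, $1\le k\le p$.

Let $\mathcal K_0:=\{0\}$ and $\mathcal K_k:=\mathrm{Range}(U_k)=\mathrm{span}\{b,\dots,M^{k-1}b\}$. The *Ritz values* are the eigenvalues of $T_k:=L_kL_k^T=U_k^TMU_k$. They lie in $[\sigma_r^2,\sigma_1^2]$.

### 2.2. CRAIG, LNLQ, and LSQR.

The CRAIG iterate $y_k^C\in\mathcal K_k$ is defined by $b-My_k^C\perp\mathcal K_k$. Its residual is $\pi_k(M)b$, where $\pi_k(t)=\det(I-tT_k^{-1})$. Also,

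$$x_k^C:=A^Ty_k^C=\tau_1v_1+\dots+\tau_kv_k$$

with all $\tau_j\neq0$, and $(x_p^C,y_p^C)=(x_\star,y_\star)$.

The LNLQ iterate $y_k^L$ is the orthogonal projection of $y_\star$ onto $M\mathcal K_{k-1}$, and $x_k^L:=A^Ty_k^L$ (Estrin et al., 2019c, Proposition 3).

The LSQR residual $r_k$ is the component of $b$ orthogonal to $M\mathcal K_k$ (Paige and Saunders, 1982). Put $r_0:=b$ and $\rho_k:=\|r_k\|$. Then $r_k\ne0$ for $k<p$, and $r_p=0$. Since $r_i-r_j\in M\mathcal K_j$ for $i\le j$,

$$r_i^Tr_j=\rho_j^2\qquad(0\le i\le j\le p). \tag{4}$$

### 2.3. Error upper bounds.

Let $\widetilde L_k$ be $L_k$ with $\alpha_k$ replaced by the value $\omega_k\in(0,\alpha_k)$ that makes the smallest singular value equal to $\sigma_{\rm est}$. Define

$$\widetilde T_k:=\widetilde L_k\widetilde L_k^T,\qquad \widetilde y_k:=\widetilde T_k^{-1}\beta_1e_1,\qquad \widetilde x_k:=\widetilde L_k^T\widetilde y_k .$$

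Corollaries 2 and 3 of Estrin et al. (2019c) state that

$$\|y_\star\|\le\|\widetilde y_k\|,\qquad \|x_\star\|\le\|\widetilde x_k\|. \tag{5}$$

The resulting bounds on $\|y_\star-y_k^L\|$, $\|x_\star-x_k^C\|$, and $\|x_\star-x_k^L\|$ are, respectively,

$$\begin{aligned}
\Delta_k^y&:=\big(\|\widetilde y_k\|^2-\|y_k^L\|^2\big)^{1/2},\\
\Delta_k^C&:=\big(\|\widetilde x_k\|^2-\|x_k^C\|^2\big)^{1/2},\\
\Delta_k^x&:=\big((\Delta_k^C)^2+\|x_k^C-x_k^L\|^2\big)^{1/2}.
\end{aligned} \tag{6}$$

These are equations (39), (42), and (44) of that paper. The bound $\Delta_k^C$ is due to Arioli (2013). We study the effectivities

$$\gamma_k^y:=\frac{\Delta_k^y}{\|y_\star-y_k^L\|}\ge1,\qquad \gamma_k^x:=\frac{\Delta_k^x}{\|x_\star-x_k^L\|}\ge1. \tag{7}$$

## 3. The LNLQ errors.

### 3.1. Relation to LSQR.

Define $\phi_0:=0$ and

$$\phi_k:=\operatorname{trace}(T_k^{-1})=\|L_k^{-1}\|_F^2,\qquad \delta_k:=\phi_k-\phi_{k-1}. \tag{8}$$

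**Theorem 1.** *For $1\le k\le p$,*

$$y_k^L=y_k^C-\phi_kr_{k-1}=y_{k-1}^C-\phi_{k-1}r_{k-1}. \tag{9}$$

*Moreover, $A^Tr_{k-1}$ is a multiple of $v_k$, and*

$$\tau_k^2=\delta_k\rho_{k-1}^2,\qquad \delta_k=\frac{\rho_{k-1}^2}{\|A^Tr_{k-1}\|^2}\in[\sigma_1^{-2},\sigma_r^{-2}]. \tag{10}$$

*Proof.* The orthogonal complement of $M\mathcal K_{k-1}$ in $\mathcal K_k$ has dimension one and is spanned by $r_{k-1}$. Let $j\in\{k-1,k\}$. For $z\in\mathcal K_{k-1}$,

$$(Mz)^T(y_\star-y_j^C)=z^T(b-My_j^C)=0,\qquad (Mz)^T(y_\star-y_k^L)=0.$$

Hence $y_j^C-y_k^L=c\,r_{k-1}$ for some scalar $c$.

Each vector in $\mathcal K_k$ equals $q(M)b$ for a unique polynomial $q$ of degree less than $k$. The value $q(0)$ is $0$ for $y_k^L$, is $1$ for $r_{k-1}$, and is $-\pi_j'(0)=\phi_j$ for $y_j^C$. Thus $c=\phi_j$, which is (9).

It follows that $y_k^C-y_{k-1}^C=\delta_kr_{k-1}$, and so $\tau_kv_k=\delta_kA^Tr_{k-1}$. The inner product with $x_\star=\sum_j\tau_jv_j$ gives $\tau_k^2=\delta_kb^Tr_{k-1}=\delta_k\rho_{k-1}^2$. In particular $\delta_k>0$. Taking norms gives the formula for $\delta_k$, and its range follows from $r_{k-1}\in\mathrm{Range}(A)$. ∎

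The distances from the LNLQ point to the CRAIG point are therefore

$$\|y_k^C-y_k^L\|=\phi_k\rho_{k-1},\qquad \|x_k^C-x_k^L\|=\phi_k\rho_{k-1}/\sqrt{\delta_k}.$$

LNLQ already computes them. In the notation of Estrin et al. (2019c) they are $|\bar\zeta_k|$ and $|\bar\varepsilon_k\bar\zeta_k|$, so that $\delta_k=\bar\varepsilon_k^{-2}$.

### 3.2. Error formulas.

**Corollary 1.** *For $1\le k\le p$,*

$$\|y_\star-y_k^L\|^2=\phi_k^2\rho_{k-1}^2+2\phi_k\|x_\star-x_k^C\|^2+\|y_\star-y_k^C\|^2, \tag{11}$$

$$\|x_\star-x_k^L\|^2=\phi_k^2\rho_{k-1}^2/\delta_k+\|x_\star-x_k^C\|^2, \tag{12}$$

$$\sigma_r^2\|y_\star-y_k^C\|\le\sigma_r\|x_\star-x_k^C\|\le\rho_{k-1}. \tag{13}$$

*Proof.* We have $y_\star-y_k^C=\sum_{j>k}\delta_jr_{j-1}$. By (4) and (10),

$$r_{k-1}^T(y_\star-y_k^C)=\sum_{j>k}\tau_j^2=\|x_\star-x_k^C\|^2 .$$

Together with (9), this gives (11). Equation (12) holds because $x_\star-x_k^C\perp v_k$. The first inequality in (13) holds because $y_\star-y_k^C\in\mathrm{Range}(A)$. The second follows from the first and the Cauchy-Schwarz inequality in the display. ∎

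Inequality (13) is a form of the simple upper bound of Meurant and Tichý (2019). With (11), it shows that

$$\phi_k\rho_{k-1}\le\|y_\star-y_k^L\|\le(\phi_k+\sigma_r^{-2})\rho_{k-1}. \tag{14}$$

The computable factor $\phi_k$ grows with $k$, while the uncertainty $\sigma_r^{-2}$ stays fixed.

## 4. Tightness of the upper bounds.

### 4.1. The bounds in closed form.

Let $\psi_k:=\operatorname{trace}(\widetilde T_k^{-1})-\phi_k$.

**Proposition 1.** *For $1\le k\le p$,*

$$\Delta_k^y=(\phi_k+\psi_k)\rho_{k-1},\qquad (\Delta_k^C)^2=\psi_k\rho_{k-1}^2,\qquad (\Delta_k^x)^2=(\psi_k+\phi_k^2/\delta_k)\rho_{k-1}^2, \tag{15}$$

*and $U_k\widetilde y_k=y_k^C+\psi_kr_{k-1}$. Furthermore,*

$$\mu^{-1}-\sigma_r^{-2}\le\psi_k<\mu^{-1}. \tag{16}$$

*Proof.* The Golub-Kahan process applied to $(\widetilde L_k,\beta_1e_1)$ reproduces $\widetilde L_k$ and ends at step $k$ with the solution $(\widetilde x_k,\widetilde y_k)$. The quantities $\phi_{k-1}$ and $\|x^C_{k-1}\|$ do not involve $\alpha_k$. Neither do the coordinates of $r_{k-1}$ and $y_{k-1}^C$ in the basis $U_k$, nor, by (9), those of $y_k^L$. Theorem 1 applied to this auxiliary system gives

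$$U_k\widetilde y_k=y_k^L+(\phi_k+\psi_k)r_{k-1},\qquad \|\widetilde x_k\|^2=\|x_{k-1}^C\|^2+(\delta_k+\psi_k)\rho_{k-1}^2 .$$

Since $y_k^L\perp r_{k-1}$, the stated identities follow from (6), (9), and (10).

The matrix $T_k-\widetilde T_k=(\alpha_k^2-\omega_k^2)e_ke_k^T$ is positive semidefinite of rank one. The eigenvalues $\theta_j$ of $T_k$ and $\widetilde\theta_j$ of $\widetilde T_k$ therefore interlace:

$$\mu=\widetilde\theta_1\le\theta_1\le\widetilde\theta_2\le\dots\le\widetilde\theta_k\le\theta_k.$$

Hence $\psi_k=\sum_j(\widetilde\theta_j^{-1}-\theta_j^{-1})$ lies between $\mu^{-1}-\theta_1^{-1}$ and $\mu^{-1}-\theta_k^{-1}$. ∎

### 4.2. Effectivity.

Define the computable decreasing sequence $\chi_k:=1/(\mu\phi_k)$.

**Theorem 2.** *For every problem and $1\le k\le p$,*

$$\gamma_k^y\le1+\frac1{\mu\phi_k},\qquad (\gamma_k^x)^2\le1+\frac{\delta_k}{\mu\phi_k^2}. \tag{17}$$

*Consequently, for every $1\le j\le p$,*

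$$\max_{j\le k\le p}\gamma_k^y\le1+\chi_j,\qquad \sum_{k=j+1}^p\big((\gamma_k^x)^2-1\big)\le\chi_j .$$

*Proof.* By (11) and (12), the two errors are at least $\phi_k\rho_{k-1}$ and $\phi_k\rho_{k-1}/\sqrt{\delta_k}$. Now (15) and (16) give (17). The sum telescopes because $\delta_k/\phi_k^2\le\phi_{k-1}^{-1}-\phi_k^{-1}$ for $k\ge2$. ∎

Two estimates of $\chi_j$ are useful. First, $\phi_j\ge\sigma_{\min}(L_j)^{-2}$, so

$$\chi_j\le\sigma_{\min}(L_j)^2/\sigma_{\rm est}^2 .$$

This is the limit announced in section 1. If a Ritz value has reached $2\mu$, the bound for $y$ is never again too large by more than a factor 3. The bound for $x$ is then too large by more than a factor $\sqrt2$ at most once more.

Second, the $i$th largest Ritz value is at most $\sigma_i^2$, so

$$\chi_j^{-1}\ge j-\sum_{i=1}^r\big(1-\mu/\sigma_i^2\big).$$

For a regularized matrix $[A\ \ \lambda I]$ with $\sigma_{\rm est}\uparrow\lambda$, the sum tends to the effective dimension $\sum_i\sigma_i(A)^2/(\sigma_i(A)^2+\lambda^2)$. In that limit, the relative overestimate for $y$ is at most the reciprocal of the number of iterations beyond the effective dimension.

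## 5. The number of loose iterations.

Fix $\ell>0$. Let $K$ be the first index with $\rho_K\le e^{-\ell}\|b\|$, and call iterations $1,\dots,K$ the *run*. The Chebyshev estimate gives $K\le\lceil\kappa(\ell+\ln2)/2\rceil$.

By (17), a bound can be loose only when $\phi_k$ is small or is growing quickly. We show that this cannot happen often, because small increments $\delta_k$ force the residual to decrease.

### 5.1. A product inequality for LSQR.

For scalars $f_0=0,f_1,\dots,f_k$, let

$$z:=\sum_{j=1}^kf_j(r_{j-1}-r_j)=\sum_{j=1}^k(f_j-f_{j-1})r_{j-1}-f_kr_k .$$

The vectors $r_{j-1}-r_j$ are mutually orthogonal by (4). The vectors $A^Tr_j$ are mutually orthogonal by Theorem 1. Thus

$$\|z\|^2=\sum_{j=1}^k(\rho_{j-1}^2-\rho_j^2)f_j^2,\qquad \|A^Tz\|^2\ge\sum_{j=1}^k\frac{\rho_{j-1}^2}{\delta_j}(f_j-f_{j-1})^2, \tag{18}$$

with equality in the second relation when $k=p$.

**Theorem 3.** *Let $\sigma\ge\sigma_1$ and $\xi_j:=1/(\sigma^2\delta_j)=\|A^Tr_{j-1}\|^2/(\sigma^2\|r_{j-1}\|^2)$. Then*

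$$\rho_k\le\|b\|\sqrt{1-\xi_1}\,\prod_{j=2}^k\frac{1-\xi_j}{1+\xi_j}\qquad(1\le k\le p). \tag{19}$$

*Proof.* By continuity we may assume $\sigma>\sigma_1$, so that all $\xi_j<1$. Summation by parts gives

$$\|z\|^2=\sum_{j=1}^k\rho_{j-1}^2(f_j^2-f_{j-1}^2)-\rho_k^2f_k^2 .$$

The inequality $\|A^Tz\|^2\le\sigma^2\|z\|^2$ and (18) now yield

$$\rho_k^2f_k^2\le\sum_{j=1}^k\rho_{j-1}^2(f_j-f_{j-1})\big[(1-\xi_j)f_j+(1+\xi_j)f_{j-1}\big].$$

Take $f_1=1$ and $f_j=-f_{j-1}(1+\xi_j)/(1-\xi_j)$ for $j\ge2$. Every term with $j\ge2$ vanishes, which leaves $\rho_k^2f_k^2\le\rho_0^2(1-\xi_1)$. ∎

Since $(1-\xi)/(1+\xi)\le e^{-2\xi}$ and $\rho_{K-1}>e^{-\ell}\|b\|$, we obtain

$$\sum_{j=2}^{K-1}\frac1{\delta_j}\le\frac{\sigma_1^2\ell}{2}. \tag{20}$$

### 5.2. Counting.

**Lemma 1.** *Let $\eta>0$. In the run,*

1. *$\phi_k\le1/\eta$ holds for at most $2+(\sigma_1^2\ell/(2\eta))^{1/2}$ indices $k$;*
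2. *$\delta_k\ge\eta\phi_k^2$ holds for at most $3+(3\sigma_1^2\ell/\eta)^{1/3}$ indices $k$.*

*Proof.* We set aside $k=1$ and $k=K$. For $2\le k\le K-1$, the Cauchy-Schwarz inequality and (20) give

$$(k-1)^2\le\Big(\sum_{j=2}^k\delta_j\Big)\Big(\sum_{j=2}^k\delta_j^{-1}\Big)\le\phi_k\,\sigma_1^2\ell/2 .$$

This proves the first statement.

For the second, let $k_1<\dots<k_{s+1}$ be the indices in $[2,K-1]$ with $\delta_k\ge\eta\phi_k^2$. We may assume $s\ge1$. At each of these indices $\phi_{k-1}^{-1}-\phi_k^{-1}\ge\eta$. Because $\phi_k^{-1}$ is positive and decreasing,

$$\phi_{k_i}^{-1}\ge\eta(s+1-i)\qquad(1\le i\le s).$$

Let $D$ be the continuous function on $[0,s]$ with $D(0)=0$ and slope $\delta_{k_i}$ on $(i-1,i)$. On that interval $D(t)\le\phi_{k_i}$. Hence

$$D(t)\le\frac1{\eta(s-t)}\qquad(0\le t<s).$$

Put $w(t):=\eta^2\min(s/2,\,s-t)^4$. Then $\int_0^s\sqrt w\,dt=\eta s^3/6$. Integration by parts, with $D(0)=w(s)=0$, gives

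$$\int_0^swD'\,dt=-\int_{s/2}^sw'D\,dt\le\int_{s/2}^s4\eta(s-t)^2\,dt=\frac{\eta s^3}6 .$$

Finally, $1/D'\ge2\sqrt w-wD'$, so

$$\sum_{i=1}^s\frac1{\delta_{k_i}}=\int_0^s\frac{dt}{D'}\ge\frac{\eta s^3}6 .$$

By (20), $s^3\le3\sigma_1^2\ell/\eta$. The total number of indices is at most $s+3$. ∎

**Theorem 4.** *Let $\gamma>1$ and $\ell>0$. For every problem,*

$$\#\{k\le K:\gamma_k^x>\gamma\}\le3+\Big(\frac{3\kappa^2\ell}{\gamma^2-1}\Big)^{1/3},\qquad \#\{k\le K:\gamma_k^y>\gamma\}\le2+\kappa\Big(\frac{\ell}{2(\gamma-1)}\Big)^{1/2}.$$

*Proof.* Combine (17) with Lemma 1. Take $\eta=\mu(\gamma^2-1)$ for $x$ and $\eta=\mu(\gamma-1)$ for $y$. ∎

### 5.3. Estimates without $\sigma_{\rm est}$.

The distances to the CRAIG point do not depend on $\sigma_{\rm est}$, and they are just as accurate.

**Corollary 2.** *For $1\le k\le p$,*

$$1\le\frac{\|y_\star-y_k^L\|}{\|y_k^C-y_k^L\|}\le1+\frac1{\sigma_r^2\phi_k},\qquad 1\le\frac{\|x_\star-x_k^L\|^2}{\|x_k^C-x_k^L\|^2}\le1+\frac{\delta_k}{\sigma_r^2\phi_k^2}.$$

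*The numbers of iterations in the run at which these distances underestimate the LNLQ errors by more than a factor $\gamma$ satisfy the bounds of Theorem 4, with $\kappa$ replaced by $\sigma_1/\sigma_r$.*

*Proof.* Use (12)–(14) and Lemma 1. ∎

These estimates are lower bounds. Without $\sigma_{\rm est}$, the corollary limits the number of poor estimates but does not say which ones they are.

## 6. Worst-case problems.

### 6.1. Prescribing the increments.

Problems with prescribed CG behavior go back to Hestenes and Stiefel (1952); see also Meurant (2020). We need to prescribe the $\delta_j$ while controlling $\|A\|$.

**Lemma 2.** *Let $\xi_1,\dots,\xi_p\in(0,1)$ and $q_j:=(1-\xi_j)/(1+\xi_j)$. There are a nonsingular $A\in\mathbb R^{p\times p}$ with $\|A\|\le1$ and a unit vector $b$ for which the process ends at step $p$ and*

$$\delta_j=1/\xi_j\quad(1\le j\le p),\qquad \rho_j^2=q_jq_{j+1}\rho_{j-1}^2\quad(1\le j<p).$$

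*They satisfy $\sigma_r^{-2}\le\phi_p$. If all $\xi_j$ equal $\xi$, then also $\sigma_r\ge\xi$.*

*Proof.* Define $\rho_j$ by the stated recurrence, with $\rho_0=1$ and $\rho_p=0$. Put

$$r_{j-1}:=\sum_{i=j}^p(\rho_{i-1}^2-\rho_i^2)^{1/2}e_i,\qquad b:=r_0 .$$

The vectors $r_0,\dots,r_{p-1}$ form a basis, so we may define $A$ by $A^Tr_{j-1}:=\rho_{j-1}\sqrt{\xi_j}\,e_j$.

The vector $Mr_{j-1}$ is orthogonal to $r_j,\dots,r_{p-1}$, and these span the same space as $e_{j+1},\dots,e_p$. Thus $M$ maps $\mathrm{span}\{r_0,\dots,r_{k-1}\}$ onto $\mathrm{span}\{e_1,\dots,e_k\}$. Since $\mathcal K_{k+1}=\mathrm{span}\{b\}+M\mathcal K_k$, induction gives $\mathcal K_k=\mathrm{span}\{r_0,\dots,r_{k-1}\}$. The $r_k$ are therefore the LSQR residuals, and (10) gives $\delta_j=1/\xi_j$. Also $\sigma_r^{-2}\le\operatorname{trace}(M^{-1})=\phi_p$.

Every $z\in\mathbb R^p$ has the form used in (18) with $k=p$. By the Cauchy-Schwarz inequality,

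$$\xi_j(f_j-f_{j-1})^2\le\frac{2\xi_j}{1+\xi_j}f_j^2+\frac{2\xi_j}{1-\xi_j}f_{j-1}^2=(1-q_j)f_j^2+(q_j^{-1}-1)f_{j-1}^2 .$$

Insert this in (18). For $j<p$, the coefficient of $f_j^2$ becomes

$$\rho_{j-1}^2(1-q_j)+\rho_j^2(q_{j+1}^{-1}-1)=\rho_{j-1}^2-\rho_j^2 .$$

For $j=p$ it is less than $\rho_{p-1}^2$. Hence $\|A^Tz\|\le\|z\|$.

If $\xi_j=\xi$ and $q_j=q$ for all $j$, use instead

$$(f_j-f_{j-1})^2\ge(1-q)f_j^2-(q^{-1}-1)f_{j-1}^2 .$$

For $j<p$ the coefficient of $f_j^2$ is now $\xi(1-q)^2\rho_{j-1}^2=\xi^2(\rho_{j-1}^2-\rho_j^2)$. For $j=p$ it is $\xi(1-q)\rho_{p-1}^2\ge\xi^2\rho_{p-1}^2$. Hence $\|A^Tz\|\ge\xi\|z\|$. ∎

In these problems $\rho_k=\sqrt{q_1q_{k+1}}\prod_{j=2}^kq_j$ for $k<p$. Thus (19) is attained up to its end factors, for every sequence $\xi_j$.

### 6.2. Sharpness of the counts.

In the rest of this section and in section 7.1, $\kappa$ is a parameter. Let $N^x(\kappa)$ and $N^y(\kappa)$ be the largest values of the two counts in Theorem 4 over all problems with $\sigma_1/\sigma_{\rm est}\le\kappa$.

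**Theorem 5.** *Fix $\gamma>1$ and $\ell>0$. Then*

$$\lim_{\kappa\to\infty}\frac{N^x(\kappa)}{\kappa^{2/3}}=\Big(\frac{3\ell}{\gamma^2-1}\Big)^{1/3},$$

$$\liminf_{\kappa\to\infty}\frac{N^y(\kappa)}{\kappa}\ge\Big(\frac{\ell}{2(\gamma-1)}\Big)^{1/2}\Big(1+\frac{2(\gamma+1)}{(\gamma-1)\ell}\Big)^{-1/2}.$$

*Proof.* In view of Theorem 4, only lower bounds are needed. We use Lemma 2 with $\sigma_{\rm est}=1/\kappa$. Limits are taken as $\kappa\to\infty$ and are uniform in $k$.

*The bound for $x$.* Fix $\theta\in(0,\tfrac12)$ and set

$$\eta:=(1+\theta)\frac{\gamma^2-1}{\kappa^2},\qquad s:=(1-\theta)\Big(\frac{3\ell}\eta\Big)^{1/3},\qquad p:=\lfloor(1-\theta)s\rfloor .$$

Define the convex, continuously differentiable function

$$F(t):=\begin{cases}4t/(\eta s^2),&0\le t\le s/2,\\ 1/(\eta(s-t)),&s/2\le t<s.\end{cases}$$

With $a(t):=\min(s/2,\,s-t)$, we have $F'=1/(\eta a^2)$ and $F\le1/(\eta a)$.

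Choose $\xi_k:=1/(F(k)-F(k-1))$ for $1\le k\le p$. Then $\xi_k\le\eta s^2/4\to0$, so Lemma 2 applies and gives $\phi_k=F(k)$. Moreover,

$$\sigma_r^{-2}\le\phi_p\le\frac1{\eta\theta s}=o(\kappa^2). \tag{21}$$

In particular $\sigma_{\rm est}<\sigma_r$ for large $\kappa$.

By Jensen's inequality, $\sum_k\xi_k\le\int_0^sdt/F'=\eta s^3/6=(1-\theta)^3\ell/2$. Hence, for large $\kappa$,

$$\ln(1/\rho_{p-1})\le\sum_{k=1}^p\ln(1/q_k)=(2+o(1))\sum_{k=1}^p\xi_k<\ell .$$

The run therefore has length $K=p$.

Next, $\delta_k\ge F'(k-1)$ and $a(k-1)\le a(k)+1$, while $a(k)\ge\theta s$. Thus

$$\frac{\phi_k^2}{\delta_k}\le\frac{a(k-1)^2}{\eta\,a(k)^2}\le\frac{1+o(1)}\eta .$$

From (12), (13), (15), (16), and (21),

$$(\gamma_k^x)^2-1\ge\frac{\kappa^2-2\sigma_r^{-2}}{\sigma_r^{-2}+\phi_k^2/\delta_k}\ge(1-o(1))(1+\theta)(\gamma^2-1).$$

For large $\kappa$, all $p$ iterations are loose. Letting $\theta\downarrow0$ proves the first claim.

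*The bound for $y$.* Fix $\nu>1$ and choose

$$\xi_j=\xi:=\nu/\kappa,\qquad q:=\frac{1-\xi}{1+\xi},\qquad p:=\Big\lceil\frac{\ell}{\ln(1/q)}\Big\rceil . \tag{22}$$

Then $\sigma_r\ge\xi>\sigma_{\rm est}$, $\phi_k=k/\xi$, and $\rho_k=q^k$ for $k<p$. Hence $K=p$ and $p\xi\to\ell/2$. By (16),

$$\xi^2\psi_k\ge\nu^2-1. \tag{23}$$

If $\nu^2>2$, then (14) and (15) give

$$\gamma_k^y\ge\frac{k\xi+\nu^2-1}{k\xi+1}\ge1+\frac{\nu^2-2}{1+p\xi}.$$

Suppose $\nu^2>2+(\gamma-1)(1+\ell/2)$. For large $\kappa$, all $p\sim\kappa\ell/(2\nu)$ iterations are then loose. Letting $\nu$ decrease to this threshold proves the second claim. ∎

An accurate $\sigma_{\rm est}$ does not remove these worst cases. We can append to $A$ a diagonal entry just above $\sigma_{\rm est}$, and to $b$ a zero, without changing any error or bound.

## 7. Comparison with CRAIG.

### 7.1. Guaranteed bounds for CRAIG can be loose throughout.

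A *guaranteed bound with delay* $d\ge0$ is a function of $\beta_1$, $L_{k+d}$, and $\sigma_{\rm est}$ that bounds a given error at iteration $k$ on every problem with these data. No upper bound on $\sigma_1$ is among the data. The definition covers (6) and the sliding window bounds of Estrin et al. (2019c).

The next result is a version, for the present iterates, of the extremal property of Gauss-Radau quadrature (Golub and Meurant, 2010) and of the sharpness result of Hallman (2020).

**Proposition 2.** *Every guaranteed bound with delay $0$ on $\|y_\star-y_k^L\|$, $\|x_\star-x_k^L\|$, $\|x_\star-x_k^C\|$, or $\|y_\star-y_k^C\|$ is at least $\Delta_k^y$, $\Delta_k^x$, $\Delta_k^C$, or $\psi_k\rho_{k-1}$, respectively.*

*Proof.* For $\omega\in(\omega_k,\alpha_k)$ and $t>0$, let

$$\widehat L:=\begin{bmatrix}L_k&0\\ t(\alpha_k^2-\omega^2)^{1/2}e_k^T&t\omega\end{bmatrix},\qquad S:=T_k-(\alpha_k^2-\omega^2)e_ke_k^T .$$

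The matrix $S$ is a strict convex combination of $T_k$ and $\widetilde T_k$, so its eigenvalues exceed $\mu$. It is also the Schur complement of the last diagonal entry of $\widehat L\widehat L^T$. Block inversion gives $(\widehat L\widehat L^T)^{-1}\to\operatorname{diag}(S^{-1},0)$ as $t\to\infty$.

For large $t$, the triple $(\widehat L,\beta_1e_1,\sigma_{\rm est})$ is therefore a problem with the given data. Let $t\to\infty$ and then $\omega\downarrow\omega_k$. Its solution satisfies $y_\star\to(\widetilde y_k,0)$ and $\|x_\star\|^2=\beta_1e_1^Ty_\star\to\|\widetilde x_k\|^2$. By (6), (12), and Proposition 1, the four errors tend to the stated values. ∎

Thus no other guaranteed bound without delay has smaller counts than those in Theorem 5. For CRAIG, even a fixed delay does not help.

**Theorem 6.** *Fix $\gamma>1$, $\ell>0$, an integer $d\ge0$, and $\nu>\sqrt{1+\gamma^2}$. For all large $\kappa$ there is a problem with $\sigma_1/\sigma_{\rm est}\le\kappa$ and $K\sim\kappa\ell/(2\nu)$ that has the following property. Every guaranteed bound with delay $d$ on $\|x_\star-x_k^C\|$ or $\|y_\star-y_k^C\|$ exceeds $\gamma$ times the error for all $k\le K-d$.*

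*Proof.* Take the problem (22). By (13), the two errors are at most $\rho_{k-1}/\xi$ and $\rho_{k-1}/\xi^2$.

On every problem, both CRAIG errors decrease with $k$. For $y$ this follows from (4) and $y_\star-y_k^C=\sum_{j>k}\delta_jr_{j-1}$. A guaranteed bound with delay $d$ is therefore also a guaranteed bound for iteration $k+d$ with delay $0$. By Proposition 2 and (23), the bounds are at least

$$(\nu^2-1)^{1/2}q^d\rho_{k-1}/\xi\qquad\text{and}\qquad(\nu^2-1)q^d\rho_{k-1}/\xi^2 .$$

The claim follows because $q\to1$ and $\nu^2-1>\gamma^2>\gamma$. ∎

A Ritz value near $\mu$ does not help CRAIG either. In Lemma 2 take $\kappa\ge5$, $3\le p\le\kappa^2/8$, $\xi_1=2/\kappa^2$, and $\xi_j=\frac12$ for $j\ge2$. Let $\sigma_{\rm est}=1/\kappa$.

Then $\sigma_r^{-2}\le\phi_p<\frac34\kappa^2$, so $\psi_k\ge\kappa^2/4$. The first Ritz value is already $2\mu$. For $2\le k<p$, the sum $\|x_\star-x_k^C\|^2=\sum_{j>k}2\rho_{j-1}^2$ is at most $\rho_{k-1}^2/4$. At all these iterations,

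$$\frac{\Delta_k^C}{\|x_\star-x_k^C\|}\ge\kappa,\qquad\text{whereas}\qquad(\gamma_k^x)^2\le1+\frac8{\kappa^2}\quad\text{and}\quad\gamma_k^y\le3 .$$

### 7.2. The cost of tightness.

The term that makes the LNLQ error predictable also makes it larger than the CRAIG error. The following strengthens the inequalities $\|y_\star-y_k^C\|\le\|y_\star-y_k^L\|$ and $\|x_\star-x_k^C\|\le\|x_\star-x_k^L\|$ of Estrin et al. (2019a,c).

**Corollary 3.** *For $1\le k\le p$,*

$$\|y_\star-y_k^L\|\ge(1+\sigma_r^2\phi_k)\|y_\star-y_k^C\|,\qquad \|x_\star-x_k^L\|^2\ge(1+\sigma_r^2\phi_k^2/\delta_k)\|x_\star-x_k^C\|^2 .$$

*The LNLQ error in $x$ is within a factor $\gamma>1$ of the CRAIG error in at most $3+\big(3(\gamma^2-1)\ell\,\sigma_1^2/\sigma_r^2\big)^{1/3}$ iterations of the run.*

*Proof.* Insert (13) in (11) and (12). Then apply Lemma 1 with $\eta=\sigma_r^2/(\gamma^2-1)$. ∎

### 7.3. Arioli's bound for $y$.

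Two bounds on $\|y_\star-y_k^C\|$ without delay are compared by Estrin et al. (2019c). One is their transferred bound $((\Delta_k^y)^2-\|y_k^C-y_k^L\|^2)^{1/2}$. The other is the bound $\Delta_k^C/\sigma_{\rm est}$ of Arioli (2013), which was slightly smaller in their experiments. It is in fact always smaller.

**Corollary 4.** *The squared ratio of the transferred bound to Arioli's bound equals $\mu(2\phi_k+\psi_k)$. It lies in $[1+\mu\phi_k,\ 1+2\mu\phi_k)$.*

*Proof.* By (15), the squared bounds are $\psi_k(2\phi_k+\psi_k)\rho_{k-1}^2$ and $\psi_k\rho_{k-1}^2/\mu$. Now use $\phi_k+\psi_k=\operatorname{trace}(\widetilde T_k^{-1})\ge\mu^{-1}$ and (16). ∎

## 8. Discussion.

The LNLQ bounds are tight because the LNLQ point lies at a known distance from the CRAIG point, and that distance comes to dominate the CRAIG error. Table 1 collects the consequences. Transferring to the CRAIG point improves the approximation (Corollary 3), but the size of the remaining error may then be poorly determined (Theorem 6).

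**Table 1.** *Upper bounds and worst-case numbers of loose iterations, for fixed $\gamma>1$, $\ell\ge1$, and large $\kappa$.*

| Error | Squared bound divided by $\rho_{k-1}^2$ | Order of the count |
|---|---|---|
| LNLQ, $x$ | $\psi_k+\phi_k^2/\delta_k$ | $\kappa^{2/3}\ell^{1/3}$ |
| LNLQ, $y$ | $(\phi_k+\psi_k)^2$ | $\kappa\,\ell^{1/2}$ |
| CRAIG, $x$ | $\psi_k$ | $\kappa\,\ell$ |
| CRAIG, $y$ (Arioli) | $\psi_k/\mu$ | $\kappa\,\ell$ |

Every symmetric positive definite matrix has the form $AA^T$. The results for $y$ therefore apply to SYMMLQ (Paige and Saunders, 1975) on positive definite systems, with the bound of Estrin et al. (2019a). Applied to the pair $(A^T,A^Tb)$, they also cover LSLQ.

The proof of $y_k^C-y_k^L=\operatorname{trace}(T_k^{-1})\,r_{k-1}$ does not need definiteness. It holds for any nonsingular symmetric system whenever the Lanczos matrix $T_k$ is nonsingular, with $r_{k-1}$ the MINRES residual. The SYMMLQ and CG iterates thus coincide exactly when that trace vanishes. For the quasi-definite systems in Theorem 2 of Estrin et al. (2019c), the spectrum of $T_{2k}$ is symmetric about zero. This accounts for the coincidence at even steps proved there.

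Two limitations remain. We have not analyzed rounding errors. For fixed $\ell$, our upper and lower constants for $y$ differ by the last factor in Theorem 5, which is about $0.87$ when $\gamma=2$ and $e^{-\ell}=10^{-8}$.
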